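# Safe Discovery of Controllers via Deformation and Splicing

Claude

*Autonomous unpublished manuscript*

## Abstract

Global safe tuning methods find the best controller provided that it is "discoverable", a condition defined through the algorithm's own run. We replace it with a condition on the system and prove a matching converse. We consider deterministic Lipschitz dynamics that may depend on time, finite episodes with resets, a known state constraint, and gains that can be switched during an episode. The *discovery margin* of a controller is the best safety margin at which its trajectory can be built from given safe trajectories by two moves: continuous deformation, and splicing at a crossing.

If this margin is positive, one algorithm certifies the controller without a violation, under any valid Lipschitz bound. If it is negative and the bound is sufficiently conservative, no learner can run the controller with probability appreciably above its permitted failure probability, provided every context has a safe seed or an unsafe trajectory. The same threshold holds under correctly specified, damped Matérn priors as the permitted risk tends to zero. If one state variable may be hidden, only deformation survives in that limit. The case of zero margin is left open.

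## 1 Introduction

Tuning a controller on hardware requires experiments that do not damage the robot. The safe gains can form several disconnected regions, and the best region need not contain the initial controller. GoSafeOpt [4] tries to reach other regions by testing uncertain gains under the protection of backup policies. Widmer et al. [1] extend it to several gaits and tune a quadruped with it.

Their optimality theorem assumes that the optimum is *discoverable*, meaning reachable from a safe set that the algorithm holds at some finite time. This does not say which optima qualify, or whether another method could find more. Widmer et al. also point out that the Lipschitz constant is usually unknown and that a poor choice of constants can prevent global exploration entirely. We therefore ask: **which controllers can be discovered safely, by any method, however conservative its constants are?**

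The answer involves two moves. A safe trajectory can be *deformed* continuously. Two trajectories that are in the same state at the same time can be *spliced*. Alternating the moves can lead far beyond the connected component of the initial trajectory. Our main theorem shows that, apart from a zero-margin boundary case, no third mechanism exists.

For deterministic episodic systems, under the assumptions of Section 3:

- (*i*) We define the discovery margin and give a dual description of it.
- (*ii*) We give a safe algorithm that certifies every controller with discovery margin above $\epsilon$. In fixed dimension it needs polynomially many episodes in $1/\epsilon$.
- (*iii*) We prove that negative margin defeats every learner once the Lipschitz bound is large enough, even with exact measurements and unlimited episodes.
- (*iv*) We treat Gaussian process priors and hidden states in the limit of vanishing risk, and time-invariant systems with a return deadline.

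## 2 Related Work

**Safe exploration for controller tuning.** SafeOpt [2] grows a safe set of parameters by Lipschitz extrapolation. GoSafe [3], GoSafeOpt [4] and its contextual version [1] add backups. Their benchmarks are defined by their own expansion rules. Learning model predictive control [5] also reuses recorded trajectories as safe continuations, which is the idea behind splicing.

Model-based methods [6, 7] explore through uncertainty about the dynamics. The closest result is that of Prajapat et al. [7]. In a reset-free setting they learn the path component of the initial safe policies, and they describe it as the most that can be guaranteed. Our algorithm adapts their principle of running pessimistically safe plans that are predicted to be informative. Section 5 shows that, in our setting, the path component is not the limit.

**Limits of safe exploration.** Ahmadi et al. [8] give an algorithm that either safely learns a linear system or certifies that this is impossible. Yang et al. [9] describe the outcome of exploration as an equilibrium between a feasible zone and an uncertain model, for a fixed Lipschitz constant. Saligrama [10] derives lower bounds from the information available before a controller must commit. We know of no earlier geometric condition for nonlinear systems that comes with both an algorithm and a converse against all learners.

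**Tools from dynamics and control.** Our dual description is modeled on Conley's isolated invariant sets [11]. The ordered tubes in the converse follow the patchy vector fields of Ancona and Bressan [12]. We randomize the tube boundaries to obtain Lipschitz systems that an adaptive learner cannot evade.

## 3 Problem Setting

**Safe learning formulation.** An episode has length $T$. The state $x=(s,z)\in\mathbb R^d$ consists of a physical state $s$, which is reset to $s_0$, and a context $z$, such as the gait parameters. The context is constant during an episode and lies in a compact convex set $\mathcal Z$, possibly a single point. With gains $\theta$ in a compact set $\Theta\subset\mathbb R^p$, the unknown closed loop is
$$\dot x=f(t,x,\theta),$$
where the $z$-component of $f$ is zero. The argument $t$ represents the gait clock. We call $f$ *$L$-regular* if $|f|\le L$ and $f$ is $L$-Lipschitz in each argument.

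The constraint $\bar q(t,x)$ is known, continuous, and 1-Lipschitz in $x$. A curve $\gamma$ has *margin*
$$m(\gamma)=\min_{0\le t\le T}\bar q(t,\gamma(t)).$$
It is *safe* if $m(\gamma)\ge0$. An unsafe episode is a *violation*.

**Plans.** A *plan* $u$ consists of a context and a measurable family $(u_t)$ of probability measures on $\Theta$. Its *trajectory* $\gamma_u$ solves $\dot x=f(t,x,u_t):=\int f(t,x,\theta)\,u_t(d\theta)$. A plan is *simple* if it is a piecewise constant schedule of gains. General plans represent rapid switching.

We use the classical relaxation theorem [13]: for regular $f$, the set of trajectories is compact in the supremum norm, and the trajectories of simple plans are dense in it.

**Learners.** A learner chooses the context of each episode. At finitely many times of its choice in each episode, it observes the entire past and selects the plan to follow until the next such time. It may randomize and may run infinitely many episodes. This model includes monitoring and backup policies.

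**Assumptions.**

1. A nonempty finite set of simple plans, the *seeds*, is given, and their trajectories are safe.
2. Every context is the context of a seed or of some unsafe trajectory.

Assumption 2 is needed only for the impossibility results, and it is automatic with a single context. Let $\mathcal F_L$ be the set of $L$-regular systems that satisfy Assumption 1. A learner is *$\delta$-safe* on a class of systems if, on each member, it ever causes a violation with probability at most $\delta$.

## 4 Safe Discovery via Deformation and Splicing

### 4.1 The Discovery Margin

We allow two moves on the trajectories of $f$.

- **Deformation.** Pass from $\gamma_0$ to $\gamma_1$ along a continuous path $(\gamma_\alpha)_{\alpha\in[0,1]}$ of trajectories. The context may vary along the path.
- **Splicing.** Given $\gamma$ and $\gamma'$ with $\gamma(t)=\gamma'(t)$, follow $\gamma$ until time $t$ and $\gamma'$ afterwards.

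**Definition.** The *discovery margin* $\mu(\gamma)$ is the supremum of all $\lambda$ such that $\gamma$ can be built from seed trajectories in finitely many moves, using only trajectories of margin greater than $\lambda$. We define $\mu^\circ$ in the same way without splicing.

Thus $\mu^\circ\le\mu\le m$. These quantities involve no algorithm, kernel or Lipschitz constant.

### 4.2 Algorithm

The inputs are a bound $L$ and a tolerance $\epsilon\in(0,1]$. Put
$$E=e^{LT},\qquad K=(L+3)^2(1+2T)E.$$
Let $\rho$ be the largest number at most $\epsilon/(24K^5)$ for which $T/\rho$ is an integer. Fix a $\rho$-net of $\Theta$ of size $O(\rho^{-p})$. States are measured at multiples of $\rho$, with error at most $\rho^2$.

**Probing.** To *probe* a simple plan $u$, do the following for each $t\in\{0,\rho,\dots,T-\rho\}$. For each $\theta$ in the net, run $u$ with $\theta$ substituted on $[t,t+\rho]$, and record the difference quotient of the state over that interval. These runs share the state $\gamma_u(t)$. Take one measurement $\tilde x$ of it and add $(t,\tilde x)$ to a set $Y$.

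**Certification.** Let $\hat f$ be any $L$-regular system whose value at each recorded $(t,\tilde x,\theta)$ is within $(L^2+2L+2)\rho$ of the recorded quotient. Let $\hat\gamma_u$ be the trajectory of $u$ under $\hat f$. Using the distance $|t-t'|+|x-x'|$, define
$$D(\gamma)=\rho+\max_t\operatorname{dist}\big((t,\gamma(t)),Y\big).$$
A plan $u$ is *certified* if $m(\hat\gamma_u)\ge\epsilon/2$ and $D(\hat\gamma_u)\le6K^4\rho$.

**Summary.**

1. Run every seed and estimate its margin from the piecewise constant interpolation of the measurements. Probe it if the estimate is at least $\epsilon/2$.
2. While some certified simple plan has $D(\hat\gamma_u)\ge3K^2\rho$, probe it and update $\hat f$.
3. Return $\hat f$ and the certified plans.

### 4.3 Theoretical Results

All proofs are in Appendix A.

**Theorem 1 (Positive margin suffices).** *On every $f\in\mathcal F_L$, the algorithm stops after $O(\epsilon^{-(d+p+2)})$ episodes, and:*

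1. *(safety) It causes no violation. Every certified plan is safe and satisfies $\|\gamma_u-\hat\gamma_u\|\le\epsilon/4$.*
2. *(completeness) Every plan with $\mu(\gamma_u)>\epsilon$ is certified.*

*With independent $\sigma$-sub-Gaussian measurement noise, the same holds with probability $1-\delta$ if each episode is repeated $O(1+\sigma^2\epsilon^{-4}\log(2/(\epsilon\delta)))$ times. The constants depend only on $L,T,d,p$, the diameters of $\Theta$ and $\mathcal Z$, and the number of seeds.*

The bound does not depend on how many moves are needed. The next theorem is our main result.

**Theorem 2 (Negative margin defeats every learner).** *Let $f\in\mathcal F_L$ satisfy Assumption 2, and let $\epsilon>0$ and $\xi\in(0,1)$. There are a number $L'$ and a random system $f'\in\mathcal F_{L'}$, taking finitely many values, such that every learner satisfies*
$$\mathbb P(\text{a violation occurs on }f')\ \ge\ (1-\xi)\,\mathbb P(\text{some episode on }f\text{ has }\mu\le-\epsilon).$$
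*Moreover, $f'(t,x,\theta)$ always lies in the convex hull of $f(t,x,\Theta)$.*

Hence a learner that is $\delta$-safe on $\mathcal F_{L'}$ runs such a trajectory with probability at most $\delta/(1-\xi)$. Probability $\delta$ is attainable by simply gambling.

Because of the last assertion, knowing the kinematics, a speed limit, or even the convex hull of all attainable velocities does not help. If $f$ is affine in $\theta$ and $\Theta$ is convex, as for PD gains, then $f'$ is the same robot with a state- and time-dependent distortion of its gains.

**The value of safe tuning.** Let $g$ be a known 1-Lipschitz objective on curves, and fix a context. Let $G_\lambda$ be the supremum of $g$ over the constant-gain trajectories in that context with $\mu>\lambda$. Nearly maximizing the predicted objective over the certified gains attains $G_\epsilon-\epsilon$. By Theorem 2, a learner that is $\delta$-safe on $\mathcal F_{L'}$ runs a gain better than $G_{-\epsilon}$ with probability at most $\delta/(1-\xi)$.

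The function $\lambda\mapsto G_\lambda$ is monotone, and adding a constant to $\bar q$ adds that constant to $\mu$. The two bounds therefore meet as $\epsilon\to0$ for all but countably many safety thresholds.

**A dual description.** Call a compact set $X\subset[0,T]\times\mathbb R^d$ *$\lambda$-isolated* if:

- it contains the graph of every seed trajectory with $m\ge\lambda$; and
- for some $r>0$, every trajectory with $m\ge\lambda$ that stays within distance $r$ of $X$ stays in $X$.

**Theorem 3.** *Let $f$ be regular and $m(\gamma)\ge\lambda$. Then $\mu(\gamma)\ge\lambda$ if and only if $\gamma$ stays in every $\lambda$-isolated set.*

A finite sequence of moves thus witnesses positive margin, and a single isolated set witnesses negative margin.

**Gaussian process priors.** The obstruction persists when the prior is correct. A *bump* is a smooth, compactly supported field $\beta(t,x)$ with zero $z$-component. Under a prior $\Pi$ on $f$, the *risk* of a learner is the probability that the seeds are safe and a violation occurs.

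**Theorem 4.** *Fix $\epsilon>0$.*

*(a) If $f$ is regular and satisfies Assumptions 1 and 2, there are bumps $\beta_0,\dots,\beta_J$ such that every learner satisfies*
$$\mathbb P(\text{some episode on }f\text{ has }\mu\le-\epsilon)\le\sum_{j=0}^J\mathbb P(\text{a violation occurs on }f+\beta_j).\tag{1}$$

*(b) Let $\Pi$ be a prior on regular systems such that, for every bump $\beta$, the law of $f+\beta$ is absolutely continuous with respect to $\Pi$. Consider the probability that Assumptions 1 and 2 hold and some episode has $\mu\le-\epsilon$. Its supremum over learners of risk at most $\delta$ tends to zero as $\delta\to0$.*

Conversely, the algorithm has risk at most $\delta$ when $L$ is a $(1-\delta)$-quantile of the regularity constant.

Part (a) applies to large balls in any norm that is finite on bumps, including Matérn RKHS norms. Part (b) applies to $f=f_{\rm nom}+\omega(x)\,h(t,x,\theta)$. Here $f_{\rm nom}$ is regular, the $s$-components of $h$ are independent Matérn processes with $\nu>1$, and $\omega$ is a smooth positive damping factor that decays exponentially together with its gradient. Absolute continuity follows from the Cameron–Martin theorem, which says that a shift by an RKHS element preserves the null sets of a Gaussian measure.

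**Hidden states.** The state used in [1] consists of 24 joint coordinates and omits the floating base, so it need not be Markov. To model this, allow unmeasured coordinates $w$ with $w(0)=0$, and require regularity of the joint vector field.

**Theorem 5.** *Let $f\in\mathcal F_L$ satisfy Assumption 2, and let $x$ be observed exactly.*

*(a) If $\mu^\circ(\gamma_u)>0$, some learner, which may depend on $f$ and $u$, runs $u$ on $f$ and causes no violation on any $L$-regular system with hidden coordinates and safe seeds.*

*(b) For every $\epsilon>0$, inequality (1) holds with $\mu^\circ$ in place of $\mu$, and with the systems $f+\beta_j$ replaced by finitely many regular systems that have safe seeds and at most one hidden coordinate.*

For conservative bounds and vanishing risk, splicing is therefore exactly what the Markov property contributes.

**Time-invariant systems.** The systems $f'$ above may depend on the clock. The dual description also governs a model that excludes this. Take a single context, and let $f$ and $\bar q$ be independent of $t$. The learner stops each episode at some time $\tau\le T$ and must then be in a known set $\{q_{\rm end}\ge0\}$, where $q_{\rm end}$ is 1-Lipschitz. The margin is the smaller of $\min_{t\le\tau}\bar q(\gamma(t))$ and $q_{\rm end}(\gamma(\tau))$. Isolated sets are now subsets of $\mathbb R^d$.

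**Theorem 6.** *In this model, let $f\in\mathcal F_L$.*

*(a) A variant of the algorithm, with the safety guarantee and episode bound of Theorem 1, certifies every plan of margin at least $2\epsilon$ that stays in all $2\epsilon$-isolated sets.*

*(b) For every $0$-isolated set $X$ there is a regular time-invariant $f'$ with safe seeds such that every learner satisfies $\mathbb P(\text{a violation occurs on }f')\ge\mathbb P(\text{the run on }f\text{ leaves }X)$.*

## 5 An Example: Somersaults

Let $T=1$, $\Theta=[0,2\pi N]$ and $s_0=(1,0)$, with a single context. Take
$$\dot s=\theta\,(-s_2,s_1),\qquad \bar q(t,s)=s_1+2\pi N(1-t),$$
and cut the field off away from the unit circle. A trajectory is a nondecreasing angle $\phi$ with slope at most $2\pi N$, and its margin is $\cos\phi(1)$. The body must land upright. Each constant gain $2\pi n$ with $n\le N$ has margin 1.

**The first turn cannot be discovered.** Take the seed $\theta=0$ and any $\lambda>-1$. Deformations of margin above $\lambda$ keep $\phi(1)<\pi$. Two such trajectories can cross only at equal angles, so splicing also keeps $\phi(1)<\pi$. Hence $\mu=-1$ for every gain $2\pi n$ with $n\ge1$.

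**One turn yields all the others.** Take the seed $\theta=2\pi$. Trajectories with $\phi(1)=2\pi k$ deform into one another at margin 1, by linear interpolation of the angle. Suppose that $k<N$ turns are available. Perform them at full speed and then rest. Separately, rest until time $k/N$ and then perform one turn. Splicing at time $k/N$ gives $k+1$ turns. Hence $\mu=1$ for all $1\le n\le N$.

**Splicing is essential.** With the same seed, $\mu^\circ=-1$ for $n\ge2$, because any deformation passes through $\phi(1)=3\pi$. At positive margin, a splice has at most as many turns as its two inputs together. Reaching $n$ turns therefore takes at least $\log_2 n$ nested splices, so no fixed depth suffices.

**Constant backups are not enough.** The safe gains connected to this seed form $I=[3\pi/2,5\pi/2]$. For any safe $\theta\notin I$, there is a time $t\in(0,1)$ with $\theta t+2\pi(1-t)\in\{\pi,3\pi\}$. Switching at that time to any gain in $I$ gives a final angle at distance less than $\pi/2$ from this value, which is unsafe. GoSafeOpt requires a valid backup throughout a rollout, so with valid constants it never leaves $I$.

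## 6 Conclusion

For deterministic episodic systems with conservative regularity bounds, the sign of the discovery margin decides whether a controller can be learned safely. Schedules fixed before each episode already reach every controller of positive margin. Monitoring and backups do not help to reach those of negative margin.

**Limitations.** The case $\mu=0$ is open. The bound $L'$ in Theorem 2 depends on the system and is not quantified, and a learner with a tight bound or a parametric model may go further. For dynamics known to be time-invariant, we prove only the dual description, with a return deadline. The constants in Theorem 1 are exponential in $LT$, and we make no claim of computational efficiency. Process noise and reset-free operation are not covered.

## Appendix A. Proofs

### A.1 Preliminaries

A finite construction has a smallest margin. So $\{\mu>\lambda\}$ is the smallest set that contains the seeds with $m>\lambda$ and is closed under splicing and under deformation within $\{m>\lambda\}$.

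We use Grönwall's inequality in the following form. If $|\dot y-f(t,y,u_t)|\le e(t)$, then for $t\ge t_0$,
$$|y(t)-\gamma_u(t)|\le e^{L(t-t_0)}|y(t_0)-\gamma_u(t_0)|+\int_{t_0}^te^{L(t-\tau)}e(\tau)\,d\tau.$$

**Lemma 1.** *Any two trajectories $\gamma,\gamma'$ are joined by a deformation that stays within $E\|\gamma-\gamma'\|$ of $\gamma$. Hence, if $\mu(\gamma)>\lambda$ and $m(\gamma)-E\|\gamma-\gamma'\|>\lambda$, then $\mu(\gamma')>\lambda$. The same holds for $\mu^\circ$.*

*Proof.* Let $u,u'$ be their plans, and let $\gamma_\alpha$ be the trajectory of $(1-\alpha)u+\alpha u'$, where the contexts are mixed as well. Grönwall's inequality gives
$$\|\gamma_\alpha-\gamma_{\alpha'}\|\le E(\operatorname{diam}\mathcal Z+2LT)\,|\alpha-\alpha'|.\tag{2}$$
The curve $y=(1-\alpha)\gamma+\alpha\gamma'$ starts at $\gamma_\alpha(0)$ and solves the equation of $\gamma_\alpha$ up to an error $2\alpha(1-\alpha)L\|\gamma-\gamma'\|$. Thus $\|y-\gamma_\alpha\|\le(E-1)\|\gamma-\gamma'\|$. Also $\|y-\gamma\|\le\|\gamma-\gamma'\|$. ∎

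In the impossibility proofs we assume exact observations, since a learner can simulate noise. We condition on the learner's randomness, which makes it deterministic. Uniqueness of solutions and induction over the decision times then give the following.

**Coupling principle.** *Suppose two systems agree, for all gains, at every point that the run on one of them visits before some moment. Then the two runs coincide up to that moment.*

We write $\operatorname{ramp}(y)=\min\{1,\max\{0,y\}\}$.

### A.2 Proof of Theorem 1

**Model error.** A recorded quotient differs from $f(t,\tilde x,\theta)$ by at most $L(1+L)\rho+2\rho+L\rho^2$. So $f$ itself is an admissible model. Comparing with the nearest data point gives
$$|f-\hat f|(t,x,\theta)\le2(L^2+3L+2)\big(\rho+\operatorname{dist}((t,x),Y)\big).$$
Apply Grönwall's inequality once to $f$ and once to $\hat f$. For every plan,
$$\|\gamma_u-\hat\gamma_u\|\le(K-1)\min\{D(\gamma_u),D(\hat\gamma_u)\}.\tag{3}$$
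Since $D$ is 1-Lipschitz, $D(\gamma_u)$ and $D(\hat\gamma_u)$ are within a factor $K$ of each other.

**Safety.** By (3), a certified plan is predicted within $6K^5\rho\le\epsilon/4$, so its true margin is at least $\epsilon/4$. A probed seed also has margin at least $\epsilon/4$, because its margin is estimated within $(L+1)\rho$. Each substitution moves the trajectory by at most $2LE\rho\le\epsilon/4$. Thus all episodes are safe.

**Termination.** After $u$ is probed, $D(\gamma_u)\le(L+3)\rho\le K\rho$. Before a probe in Step 2, $D(\gamma_u)\ge3K\rho$. So the graph of $\gamma_u$ contains a point at distance at least $2K\rho$ from $Y$ before the probe, and at most $K\rho$ afterwards. These points are $K\rho$-separated and lie in a bounded subset of $\mathbb R^{d+1}$. There are therefore $O(\rho^{-d-1})$ probes, each with $O(\rho^{-p-1})$ episodes.

**Completeness.** At termination,
$$\text{no trajectory has both }m>\epsilon\text{ and }3K^3\rho<D<6K^3\rho.\tag{4}$$
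Otherwise, by density, some simple plan would have these properties. By (3), it would be certified and satisfy $D(\hat\gamma_u)\ge3K^2\rho$, so Step 2 would continue.

Consider the set $\{m>\epsilon,\ D\le3K^3\rho\}$. It contains the seeds with $m>\epsilon$, since they were probed. It is closed under splicing, because $m$ is a minimum over time and $D$ is a maximum. It is closed under deformation within $\{m>\epsilon\}$, by (4) and the intermediate value theorem. Hence it contains $\{\mu>\epsilon\}$. By (3), every plan whose trajectory lies in this set is certified.

**Noise.** Plans are fixed before each episode, so repetitions reproduce the same trajectory. Averaging the stated number of repetitions, with a union bound, makes all of the $\operatorname{poly}(1/\epsilon)$ measurements accurate to $\rho^2$ with probability $1-\delta$. ∎

### A.3 Escape Routes

Fix $\epsilon>0$ and split the safe trajectories into
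$$\mathcal C=\{m\ge0,\ \mu>-\epsilon\},\qquad\mathcal B=\{m\ge0,\ \mu\le-\epsilon\}.$$
By Lemma 1, these sets are at distance at least $\epsilon/E$. Their union is compact, so both are compact. The set $\mathcal C$ contains every safe seed. Let $X$ be the union of the graphs of the members of $\mathcal C$, which is compact.

**Lemma 2.** *Every $\gamma\in\mathcal B$ leaves $X$. Under Assumptions 1 and 2, there are also times $0\le a<b<T$ and a trajectory $\zeta$ such that:*

1. *$\zeta=\gamma$ on $[0,a]$, and no member of $\mathcal C$ equals $\gamma$ on $[0,a]$;*
2. *$\bar q(b,\zeta(b))<0$;*
3. *$(t,\zeta(t))\notin X$ for all $t\in[a,b]$.*

*If $\mathcal C$ and $\mathcal B$ are defined using $\mu^\circ$, statements 1 and 2 still hold.*

*Proof.* Let $A$ be the set of times $t$ such that some member of $\mathcal C$ equals $\gamma$ on $[0,t]$. It is closed because $\mathcal C$ is compact, and $T\notin A$.

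Suppose first that $A$ is empty. Then no member of $\mathcal C$ has the context of $\gamma$, so every trajectory with that context misses $X$. Under the assumptions, this context has no seed and hence has an unsafe trajectory $\zeta$. Take $a=0$ and any $b\in(0,T)$ at which $\zeta$ violates the constraint.

Otherwise let $\tau=\max A$, with witness $\gamma'\in\mathcal C$. For $a$ slightly larger than $\tau$, let $\zeta$ follow the plan of $\gamma$ until time $a$ and the plan of $\gamma'$ afterwards. Then $\|\zeta-\gamma'\|\le2LE(a-\tau)$. If $a-\tau$ is small, Lemma 1 gives $\mu(\zeta)>-\epsilon$. But $\zeta\notin\mathcal C$, since $a\notin A$. Therefore $\zeta$ is unsafe. This proves statements 1 and 2 without splicing.

Let $b_0\in[a,T)$ be the infimum of the times at which $\zeta$ violates the constraint. Suppose that $\zeta$ meets a member of $\mathcal C$ at some time in $[a,b_0]$. Their splice is safe, has $\mu>-\epsilon$, and equals $\gamma$ on $[0,a]$. This contradicts $a\notin A$. So $\zeta$ misses $X$ on $[a,b_0]$. Since $X$ is closed, statement 3 holds for a violation time $b$ close enough to $b_0$. In particular, $(a,\gamma(a))\notin X$. ∎

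Given $(\zeta,a,b)$, continuity provides $b'\in(b,T)$ and $r>0$ such that the tube
$$R=\{(t,x):\ \max\{0,a-r\}\le t\le b',\ |x-\zeta(t)|\le2r\}\tag{5}$$
misses $X$, and $\bar q<0$ at all of its points with $t\ge b$.

### A.4 Proof of Theorem 2

We override the learner's gains inside finitely many tubes. A Lipschitz override needs a transition layer, which the learner might sense and retreat from. We prevent this by first removing its control near the tubes and then placing the layers at random.

**Step 1: tubes.** Fix $\gamma\in\mathcal B$, with the data of Lemma 2 and (5). Approximate the plan of $\zeta$ by a simple plan, and replace each switch by a short linear change of mixture weights. This gives a plan $v$ such that $f(t,x,v_t)$ is Lipschitz and $\|\gamma_v-\zeta\|\le r/(2E)$. Define the $C^1$ function
$$W(t,x)=\frac3{r^2}\Big(e^{2L(T-t)}|x-\gamma_v(t)|^2+\max\{0,a-t\}^2\Big)-\frac tT.$$
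Both terms in the bracket are nonincreasing along $\dot x=f(t,x,v_t)$. Hence, everywhere,
$$\partial_tW+\nabla_xW\cdot f(t,x,v_t)\le-1/T.\tag{6}$$
The compact set $P=\{t\le b',\ W\le2\}$ lies in $R$, and $W(a,\gamma(a))\le3/4$. So every trajectory close to $\gamma$ meets the *core* $\{t\le b,\ W\le1\}$.

Since $\mathcal B$ is compact, we can choose finitely many tubes $i=1,\dots,J$ such that each member of $\mathcal B$ meets one of their cores. If $\mathcal B$ is empty, the theorem holds with $f'=f$.

**Step 2: the random system.** Let $U$ be a compact neighborhood of $\bigcup_iP_i$ that misses $X$. Choose a Lipschitz function $\chi_0$ with values in $[0,1]$, equal to 1 on $U$ and 0 on $X$. Fix any $\theta_0\in\Theta$ and put
$$f^0=(1-\chi_0)f+\chi_0\,f(t,x,\theta_0).$$
For $i=1,\dots,J$, draw a level $\ell_i$ independently and uniformly from $\{1+k/n_i:1\le k\le n_i\}$. Set
$$\chi_i=\operatorname{ramp}\Big(\frac{b_i'-t}{b_i'-b_i}\Big)\operatorname{ramp}\big(n_i(\ell_i-W_i)\big),\qquad f^i=(1-\chi_i)f^{i-1}+\chi_i\,f(t,x,v^i_t).$$
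Let $f'=f^J$. Each $f^i$ has the following properties.

- It is Lipschitz and equals $f$ on $X$, so its seeds are safe.
- It does not depend on $\theta$ on $U$.
- Its values are mixtures of values of $f(t,x,\cdot)$. So its speed is at most $L$, and each of its trajectories is also a trajectory of $f$.

We choose the integers $n_i$ in order. Put $\kappa=\xi/(2JT)$ and $\Delta_i=1/(\kappa n_i)$. On $U$, the function $H_i=\partial_tW_i+\nabla_xW_i\cdot f^{i-1}$ is uniformly continuous. Take $n_i\ge4J/\xi$ so large that the following holds for each of the finitely many possible $f^{i-1}$. For every $(t_0,x_0)\in P_i$, the set
$$Q=\{(t,x):\ t_0\le t\le\min\{T,t_0+2\Delta_i\},\ |x-x_0|\le2L\Delta_i\}$$
lies in $U$, and $H_i$ varies by at most $\kappa/2$ on it.

These choices do not involve the learner. Let $L'$ be a common regularity constant of the finitely many possible $f'$.

**Step 3: the critical episode.** Fix a deterministic learner that, on $f$, runs some episode outside $\mathcal C$. All the systems agree on $X$. By the coupling principle, the first episode outside $\mathcal C$ has the same index on $f$ and on every $f^i$, and the earlier episodes are identical. Let $y^i$ be the trajectory of this episode on $f^i$.

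*Claim.* Given $\ell_1,\dots,\ell_{i-1}$, with probability at least $1-\xi/J$, either $y^i$ is unsafe, or $y^i=y^{i-1}$ and it avoids core $i$.

To prove the claim, write $y=y^{i-1}$ and drop the index $i$ from the tube data. Let $t(\ell)$ be the first time in $[0,b']$ with $W(t,y(t))\le\ell$, or $\infty$ if there is none. Put $t_0=t(\ell)$ and $t_1=t(\ell-1/n)$. Discard the level $\ell$ if
$$t_0=0<t_1,\qquad\text{or}\qquad t_0<\infty=t_1,\qquad\text{or}\qquad t_0+\Delta<t_1<\infty.$$
Each of the first two conditions holds for at most one level. The intervals $(t_0,t_1)$ of different levels are disjoint, so the third holds for at most $T/\Delta=\xi n/(2J)$ levels. The discarded fraction is at most $\xi/J$.

Consider a remaining level. By the coupling principle, $y^i=y$ up to time $t_0$. There are four cases.

- **$t_0=\infty$.** Then $y^i=y$, and it avoids the core.
- **$b\le t_0\le b'$.** Then $y^i$ is unsafe at time $t_0$.
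- **$t_1=0$.** Then $y^i$ starts in $\{W\le\ell-1/n\}$. On this set $\chi_i=1$ until time $b$, so (6) keeps $y^i$ inside it. Thus $(b,y^i(b))\in P$, and $y^i$ is unsafe.
- **$0<t_0<b$ and $t_1\le t_0+\Delta$.** Along $y$, the function $W$ drops by $1/n$ within time $\Delta$. So $H\le-\kappa$ somewhere in the set $Q$ based at $(t_0,y(t_0))$, and therefore $H\le-\kappa/2$ throughout $Q$. By (6), the derivative of $W$ along the mixture $f^i$ is also at most $-\kappa/2$ on $Q$, whatever the learner does. The curve $y^i$ stays in $Q$ for time $2\Delta$, or until the episode ends. So $W$ decreases along it to $\ell-1/n$, unless time $b$ comes first. After that, the previous case applies. Either way $(b,y^i(b))\in P$, and $y^i$ is unsafe.

This proves the claim.

**Step 4: conclusion.** With probability at least $1-\xi$, the conclusion of the claim holds for all $i$. By induction, each $y^i$ is then unsafe or avoids cores $1,\dots,i$. Now $y^J$ is a trajectory of $f$ outside $\mathcal C$. If it were safe, it would lie in $\mathcal B$ and meet a core. Hence it is unsafe.

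Every trajectory with $\mu\le-\epsilon$ lies outside $\mathcal C$. Averaging over the learner's randomness proves the theorem. ∎

### A.5 Proof of Theorem 3

Shift $\bar q$ so that $\lambda=0$.

If $\mu(\gamma)<0$, choose $\epsilon$ with $\gamma\in\mathcal B$. By Lemma 2 and compactness, there is $r>0$ such that every member of $\mathcal B$ goes farther than $r$ from $X$. So $X$ is $0$-isolated, and $\gamma$ leaves it.

Conversely, suppose that $\gamma$ leaves a $0$-isolated set $X'$ with radius $r$. Let $D'$ denote the largest distance of a trajectory from $X'$. No safe trajectory has $D'=r$. By compactness, for some $\epsilon>0$ no trajectory with $m>-\epsilon$ has $D'=r$. Shrink $\epsilon$ so that every seed with $m>-\epsilon$ is safe. The set $\{m>-\epsilon,\ D'<r\}$ contains these seeds, is closed under both moves at level $-\epsilon$, and excludes $\gamma$. Hence $\mu(\gamma)\le-\epsilon$. ∎

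### A.6 Proof of Theorem 4

(a) Fix $\gamma\in\mathcal B$, with the data of Lemma 2 and (5). Choose a polynomial curve $c$ with rational coefficients within $r/8$ of the $s$-component of $\zeta$. Put $V=L+\max|\dot c|$. Take an integer $k>4V/r$ and a number $0<\eta<\min\{b-a,\ r/(8V)\}$.

Choose a smooth cutoff $\chi$ with values in $[0,1]$ that is supported in $\{a<t<b',\ |x-\zeta(t)|<2r\}$ and equals 1 on $\{a+\eta\le t\le b,\ |x-\zeta(t)|\le r\}$. Let $\beta$ be the bump with $s$-component $k\chi\cdot(c(t)-s)$. It vanishes on $X$ and for $t\le a$.

On $f+\beta$, under any plan, $e=|s-c(t)|$ satisfies $\dot e\le V-k\chi e$ almost everywhere. Suppose that $|x(a)-\gamma(a)|<r/8$. Then $e\le3r/8$ at time $a+\eta$. From then until time $b$, as long as $e\le r/2$, we have $|x-\zeta(t)|<r$ and $\chi=1$. In that range $\dot e<0$ whenever $e\ge r/4$. So $e<r/2$ up to time $b$, and the episode is unsafe.

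Cover $\mathcal B$ by finitely many of the conditions $|x(a)-\gamma(a)|<r/8$, with bumps $\beta_1,\dots,\beta_J$, and put $\beta_0=0$. The first episode on $f$ outside $\mathcal C$ is unsafe or satisfies some condition $j$. In the second case the run on $f+\beta_j$ is the same up to time $a_j$ of that episode, and a violation follows. This proves (1).

(b) The cutoffs can be taken from a fixed countable family, so all the bumps above belong to one sequence $\beta^0=0,\beta^1,\dots$ that does not depend on $f$. Let $\Omega$ be the event that Assumptions 1 and 2 hold. Let $\Omega_J\subset\Omega$ consist of the systems for which the construction can be carried out with bumps among $\beta^0,\dots,\beta^J$. These sets increase to $\Omega$ and do not depend on the learner. So their outer probabilities $\Pi^*(\Omega_J)$ increase to $\Pi(\Omega)$.

Let $F(f)$ be the learner's violation probability on $f$ if the seeds are safe, and 0 otherwise. The bumps in (a) leave the seed trajectories unchanged. By (1), the probability in question is at most
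$$\Pi(\Omega)-\Pi^*(\Omega_J)+\sum_{j\le J}\int F(f+\beta^j)\,d\Pi(f).$$
That probability is well defined, because the relation $\mu>-\epsilon$ asserts the existence of finitely many continuous paths and is therefore analytic.

Let $\varphi_j$ be the density of the law of $f+\beta^j$ with respect to $\Pi$. For every $M$, the $j$th integral is at most $M\delta+\int_{\{\varphi_j>M\}}\varphi_j\,d\Pi$. Let $\delta\to0$, then $M\to\infty$, then $J\to\infty$. ∎

### A.7 Proof of Theorem 5

(a) Take a deformation from a seed to $\gamma_u$ with margin at least $2\epsilon>0$. Choose finitely many trajectories on it, including its ends, with consecutive ones within $\epsilon/E$. Join their plans by the mixtures of Lemma 1. This gives a path of plans from the seed to $u$ with margin at least $\epsilon$ on $f$.

Inequality (2) holds for every $L$-regular system, including those with hidden coordinates. The learner advances along the path in steps that move the trajectory by at most $\epsilon$ on any such system. It stops if it observes a margin below $\epsilon$. It therefore never causes a violation, and on $f$ it reaches $u$.

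(b) Define $\mathcal C$ and $\mathcal B$ using $\mu^\circ$. For $\gamma\in\mathcal B$, take $\zeta$ and $a$ from Lemma 2. Add a hidden coordinate with
$$\dot w=\min\{1,|x-\zeta(t)|\},\qquad\text{and put}\qquad e=w+|x-\zeta(t)|.$$
Then $e(t)=0$ only if $x=\zeta$ on $[0,t]$. By statement 1 of Lemma 2 and compactness, there is $r>0$ such that $e(t)\ge2r$ for all $t\ge a$ along every member of $\mathcal C$.

For small $\eta$, choose $v$ as in Step 1 of Section A.4, with $\|\gamma_v-\zeta\|\le\eta$. Let
$$\dot x=(1-\chi)f(t,x,\theta)+\chi f(t,x,v_t),\qquad\chi=\operatorname{ramp}\Big(\frac{t-a}\eta\Big)\operatorname{ramp}\Big(2-\frac er\Big).$$
This system is regular. It behaves like $f$ along $\mathcal C$ and before time $a$.

Suppose that an episode stays within $\eta$ of $\gamma$ until time $a$. It then stays within $(1+2L)\eta$ of $\zeta$ until time $a+\eta$. Afterwards $\chi=1$ as long as $e\le r$, and Grönwall's inequality gives $|x-\zeta|=O(\eta)$ and hence $e=O(\eta)$. For small $\eta$ this persists until time $T$, and the episode is unsafe.

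Cover $\mathcal B$ by finitely many such neighborhoods and conclude as in Theorem 4(a). ∎

### A.8 Proof of Theorem 6

(a) Include the stopping time in the plan, use time-invariant models, and measure distances to $Y$ in the state alone. When probing, prolong the episode to the first positive multiple of $\rho$ that is at least its stopping time. This costs at most $L\rho$ of margin, which the slack $\epsilon/4\ge2LE\rho+L\rho$ covers. Section A.2 then applies unchanged through (4).

By (4), the set $\{x:\rho+\operatorname{dist}(x,Y)\le3K^3\rho\}$ is $2\epsilon$-isolated. By (3), every plan of margin at least $2\epsilon$ that stays in this set is certified.

(b) Let $r$ be the radius of $X$, and put
$$f'=\operatorname{ramp}\big(1-\operatorname{dist}(x,X)/r\big)\,f.$$
The initial state lies in $X$. Every trajectory of $f'$ stays within distance $r$ of $X$ and is a slowed-down trajectory of $f$. If it is safe, then so is that trajectory of $f$, which stops no later. By isolation, it stays in $X$.

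A run on $f'$ without violations thus never leaves $X$. By the coupling principle it equals the run on $f$, which then does not leave $X$ either. ∎
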